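# Non-Crossing Replaces Sparsity in High-Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor-augmented sparse quantile regression assumes that few idiosyncratic shocks matter at each quantile. This paper shows that, for differences between quantiles, a restriction of the same statistical strength follows from the fact that quantiles cannot cross. For every sub-Gaussian design with $p$ predictors, however dependent, the admissible differences have Gaussian width $O(\sqrt{\log p})$, the width of the $\ell_1$ ball. The proof rests on a sharp converse to Talagrand's comparison theorem: a normalized sum of $\log p$ copies of any isotropic sub-Gaussian vector has the expected suprema of a Gaussian vector, up to constants. We then determine the cost of estimating all conditional quantiles, without sparsity, once one of them is known. With $T\le p$ outcomes and $N$ further observations of the predictors, the minimax squared error is of order
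$$\min\Big\{1,\ a^2+\sqrt{\log p/T}+1/\log(2+N/p)\Big\},$$
where $a$ measures the effect of the latent factors that the predictors do not reveal. The estimator needs neither the number nor the strength of the factors.

**Keywords:** Quantile regression, non-crossing, factor model, minimax rate, sub-Gaussian comparison

**JEL Classification:** C14, C21, C38, C55

## 1 Introduction

Forecasts of economic risk require many conditional quantiles, estimated from few outcomes and many predictors. Wang (2025) proposes a model in which each quantile depends on latent common factors and on a small number of idiosyncratic shocks. The motivation is that tails respond to localized disturbances. As elsewhere in high-dimensional quantile regression, sparsity is assumed at every level of interest. Yet the evidence for sparsity is weak even for conditional means (Giannone, Lenza, and Primiceri, 2021), and the tails offer less data with which to check it.

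This paper asks how much of that assumption is needed. In a linear quantile model, the difference between an upper and a lower quantile is a nonnegative affine function of the regressors. Two cases are familiar. With Gaussian regressors the function must be constant. With regressors that fill a cube, its slope has bounded $\ell_1$ norm.

Both arguments use the exact shape of the support. The usual assumptions of high-dimensional theory, sub-Gaussian tails and a nondegenerate covariance, do not specify that shape. They allow discrete predictors with complicated nonlinear dependence. With latent factors, the inequality need not even hold in terms of observables.

We obtain three results under these usual assumptions.

1. **Structure.** Nonnegative affine functions of bounded norm obey the width and entropy bounds of an $\ell_1$ ball. The entropy bound survives when they may be negative with probability $\delta$, down to the sharp resolution $1/\sqrt{\log(1/\delta)}$ (Theorem 1).
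2. **Estimation.** An estimate of one quantile, dense or sparse, can be extended to all quantiles at the cost displayed in the abstract (Theorem 2). For a nonnegative outcome, no initial estimate is needed.
3. **Optimality.** Each of the three terms in that cost is necessary (Theorem 3).

The number of outcomes needed therefore grows only like $\log p$. The relevant directions need not be coordinates, however. They are determined by the law of the predictors, and when that law is unknown, learning them takes $N\gg p$ observations of the predictors. Such observations may be available when predictors are recorded more often, or for more units, than the outcome.

### 1.1 Related Literature

Four lines of work are relevant.

The first is high-dimensional quantile regression. Belloni and Chernozhukov (2011) and Zheng, Peng, and He (2015) obtain rates that are uniform over quantile levels, and Wang (2025) adds latent factors. These results assume sparsity at each level. Here the coefficients are not assumed to be sparse or bounded in $\ell_1$.

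The second is non-crossing estimation (Wu and Liu, 2009; Bondell, Reich, and Wang, 2010; Yang and Tokdar, 2017). Bondell et al. express non-crossing on a cube as an $\ell_1$-type constraint. Szendrei, Bhattacharjee, and Schaffer (2024) identify this constraint with fused lasso shrinkage. These observations are the closest statistical precedents. We remove the cube, allow the support to be unknown and the factors latent, and derive minimax rates.

The third is Gaussian comparison. Talagrand (1987) bounds sub-Gaussian suprema from above by Gaussian ones; see van Handel (2025) for a strengthening. The reverse inequality, with a factor $\sqrt{\log d}$ in dimension $d$, is classical for independent signs (Ledoux and Talagrand, 1991, Chapter 4). Bizeul and Klartag (2025) prove a reverse inequality for log-concave vectors. In the same convex-geometric line, the preprint arXiv:2612.43060 compares normalized sums of $n$ copies with a Gaussian vector, with the factor $\sqrt{1+\log(ed)/n}$. Bourgain and Lewko (2017) and Pisier (2017) prove Sidon-type inequalities for randomized and tensorized versions of bounded sub-Gaussian systems. To our knowledge, the reverse comparison for arbitrary isotropic sub-Gaussian vectors is new.

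The fourth is semi-supervised learning. Using unlabeled data to cover the compatible hypotheses, and then selecting among them with labeled data, is an idea of Balcan and Blum (2010). Our contribution is the bound on the size of the cover.

### 1.2 Notation

We write $|x|$ for the Euclidean norm and $\|\cdot\|_{op}$ for the operator norm. For a random variable, $\|g\|=(\mathbb Eg^2)^{1/2}$ and $\|g\|_{\psi_2}$ is its sub-Gaussian norm. Norms of estimated functions are taken over a fresh observation. A random vector is isotropic if it has mean zero and identity covariance.

The Gaussian width of a bounded set $S$ in a Euclidean space is $w(S)=\mathbb E\sup_{\theta\in S}\theta'G$, where $G$ is standard normal. The entropy $H(S,\varepsilon)$ is the logarithm of the smallest number of balls of radius $\varepsilon$ covering $S$. The positive constants $c,C$ may change from line to line. They depend only on the constants in Assumptions A.1 and A.2.

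### 1.3 Outline

Section 2 describes the model and the estimator, Section 3 gives the theory, and Section 4 concludes. Appendix A contains the remaining proofs. Appendix B states the standard results that we use.

## 2 Methodology

### 2.1 The Model

Following Wang (2025), let $X=Bf+u\in\mathbb R^p$, where $f\in\mathbb R^r$ is latent. For $\tau$ in a set $\mathcal T\subset(0,1)$, the conditional $\tau$-quantile of $Y$ given $(X,f)$ is
$$q_\tau=\mu(\tau)+X'\theta(\tau)+f'\varphi(\tau).\tag{1}$$
We place no sparsity restriction on $\theta(\tau)$. The case $r=0$ is ordinary linear quantile regression.

Let $\mathcal L$ be the space of affine functions of $(X,f)$, viewed as random variables. Let $\mathcal L_X$ be the subspace of affine functions of $X$, and let $\Pi$ be the orthogonal projection onto it. We call $m\in\mathcal L$ a *center* if
$$q_\tau-m=g_\tau^+-g_\tau^-,\qquad g_\tau^\pm\in\mathcal L,\qquad g^\pm_\tau\ge0\ \text{ a.s.}\tag{2}$$
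for all $\tau\in\mathcal T$. There are three natural choices.

- Any quantile $m=q_{\tau_0}$ with $\tau_0\in\mathcal T$ is a center, because quantiles do not cross.
- If (1) holds on $(0,1)$ and $Y$ is integrable, the conditional mean is a center. Take $g_\tau^+=\int_0^\tau(q_\tau-q_s)\,ds$ and $g_\tau^-=\int_\tau^1(q_s-q_\tau)\,ds$.
- If $Y\ge0$, then $m=0$ is a center.

The latent factors enter our bounds through
$$a=\sup_{\tau\in\mathcal T}\max_\pm\|g_\tau^\pm-\Pi g_\tau^\pm\|.$$
For example, take $m=q_{\tau_0}$ and let $\Sigma_u=\operatorname{Var}(u)$. Approximating $f$ by $(B'B)^{-1}B'X$ plus a constant gives
$$a^2\le\frac{\|\Sigma_u\|_{op}}{\lambda_{\min}(B'B)}\,\sup_\tau|\varphi(\tau)-\varphi(\tau_0)|^2.$$
Thus $a^2=O(p^{-\alpha})$ for factors of strength $\lambda_{\min}(B'B)\asymp p^\alpha$ when $\|\Sigma_u\|_{op}$ and $\varphi$ are bounded.

### 2.2 The Estimator

The inputs are a sample $(X_t,Y_t)_{t\le T}$, an auxiliary sample of $N$ predictor vectors, and an estimate $\widehat m\in\mathcal L_X$ of a center. Any method may supply $\widehat m$, including a factor, ridge or lasso regression. Write $\mathbb P_N$ and $\|\cdot\|_N$ for the empirical measure and $L_2$ norm of the auxiliary sample.

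**Step 1: Cover the functions that are rarely negative.** For $k=1,\dots,T$, define
$$\widehat{\mathcal G}_k=\{g\in\mathcal L_X:\ \|g\|_N\le4,\ \mathbb P_N(g<0)\le e^{-k}\}.$$
Let $M=\lceil\exp\sqrt{T\log(ep)}\rceil$. Choose $\mathcal N_k\subset\widehat{\mathcal G}_k$ with at most $M$ elements whose covering radius in $\|\cdot\|_N$ is at most twice the smallest possible. Let $\mathcal D$ consist of all differences of two elements of $\bigcup_k\mathcal N_k$.

**Step 2: Minimize the check loss.** With $\rho_\tau(z)=z(\tau-\mathbb 1\{z\le0\})$, set
$$\widehat q_\tau=\widehat m+\widehat g_\tau,\qquad \widehat g_\tau\in\arg\min_{g\in\mathcal D}\sum_{t=1}^T\rho_\tau\big(Y_t-\widehat m(X_t)-g(X_t)\big).\tag{3}$$

The procedure estimates no factors and uses no knowledge of $r$, $B$ or $a$. It is not computationally efficient. Corollary 1 gives a convex version for a known design.

## 3 Theory

### 3.1 The Size of the Non-Crossing Set

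**A.1 (Tail).** *The matrix $\operatorname{Var}(X)$ is nonsingular, and there is $K\ge1$ such that $\mathbb Ee^{g-\mathbb Eg}\le e^{K^2\operatorname{Var}(g)/2}$ for all $g\in\mathcal L$.*

A.1 holds if $f$ and $u$ are sub-Gaussian and uncorrelated, with covariance eigenvalues bounded away from zero. The constant $K$ then does not depend on $B$ or $r$. Omitted nonlinear functions of $X$ may also be included in $f$, provided A.1 continues to hold.

The following comparison is the main tool.

**Proposition 1 (Reverse Sub-Gaussian Comparison).** *Let $Z\in\mathbb R^d$ be isotropic with $\mathbb Ee^{\theta'Z}\le e^{K^2|\theta|^2/2}$ for all $\theta$. Let $\xi_n=n^{-1/2}\sum_{i\le n}Z_i$ for independent copies $Z_i$. For every bounded $S\subset\mathbb R^d$ and every $n\ge1$,*
$$c\min\Big\{1,\sqrt{\frac n{\log(ed)}}\Big\}\,w(S)\ \le\ \mathbb E\sup_{\theta\in S}\theta'\xi_n\ \le\ C\,w(S),$$
*where $c$ and $C$ depend only on $K$.*

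The upper bound is Talagrand's. The lower bound requires no independence of coordinates, symmetry or log-concavity. It is sharp for every $n$: for independent signs and $S$ the $\ell_1$ ball, the supremum is at most $\sqrt n$, while $w(S)\asymp\sqrt{\log(ed)}$.

The proof is in Appendix A.1. We reveal $Z$ through fair random bits, chosen so that successive changes in its conditional mean are orthogonal. The conditional mean is then a random contraction applied to the bits. Averaging over $\log d$ copies makes this contraction nearly deterministic and the bits nearly Gaussian.

The construction is a discrete relative of stochastic localization (Eldan, 2013), which Bizeul and Klartag (2025) use for log-concave laws. Freezing a few directions at each step is borrowed from discrepancy theory (Lovett and Meka, 2015). The averaging is a form of the Gaussian smoothing used by Pisier (2017).

For $0\le\delta<1$, define
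$$\mathcal G_\delta=\{g\in\mathcal L_X:\ \|g\|\le1,\ \mathbb P(g<0)\le\delta\}.$$

**Theorem 1.** *Suppose A.1 holds. Then*

*(i) $w(\mathcal G_0)\le C\sqrt{\log(ep)}$;*

*(ii) $H(\mathcal G_\delta,\varepsilon)\le C\varepsilon^{-2}\log(ep)$ for all $\varepsilon>0$ with $\varepsilon\ge C/\sqrt{\log(1/\delta)}$.*

At accuracy $\varepsilon$, a difference of quantiles is therefore no more complex than a vector with $O(\varepsilon^{-2})$ nonzero coefficients. The theorem is sharp in three respects.

- For independent signs, $\mathcal G_0$ contains a copy of an $\ell_1$ ball of radius $1/2$. Both bounds are attained, the second for $p^{-1/4}\le\varepsilon\le c$.
- For Gaussian $X$ and $\delta\le1/2$, the set $\mathcal G_\delta$ contains a $p$-dimensional ball of radius $c/\sqrt{\log(1/\delta)}$. Below that scale the entropy is at least of order $p$.
- Sub-exponential tails do not suffice. Let $X$ list the products $G_iG_j$, $i\le j$, of $k\asymp\sqrt p$ independent standard normals. The functions $(v'G)^2/\sqrt3$ with $|v|=1$ give $e^{c\sqrt p}$ elements of $\mathcal G_0$ at mutual distance at least $c$.

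*Proof of Theorem 1.* Let $Z$ be the standardized version of $X$. Each $g\in\mathcal G_\delta$ equals $b-\theta'Z$ with $b^2+|\theta|^2\le1$. Hence $\theta$ belongs to
$$S_\delta=\{\theta:\ |\theta|\le1,\ \mathbb P(\theta'Z>1)\le\delta\}.$$
The intercept adds at most one to the width and $\log(C/\varepsilon)$ to the entropy, so it suffices to treat $S_\delta$.

(i) On the support of $Z$ we have $\sup_{\theta\in S_0}\theta'Z\le1$. Apply Proposition 1 with $n=1$.

(ii) We may assume $\varepsilon\le1$ and, by monotonicity, $\delta>0$. Put $\ell=\log(1/\delta)$ and $n=\lceil\log(ep)\rceil$. Suppose that $\theta_1,\dots,\theta_J\in S_\delta$ are $\varepsilon$-separated and lie within $2\varepsilon$ of some $\theta_0$ with $|\theta_0|\le1$. Then
$$(\theta_j-\theta_0)'Z\le1+|\theta_0'Z|+\eta_j,\qquad \eta_j=(\theta_j-\theta_0)'Z\,\mathbb 1\{\theta_j'Z>1\}.$$
For $\lambda=\sqrt\ell/(3K\varepsilon)$, the Cauchy–Schwarz inequality gives
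$$\mathbb Ee^{\lambda\eta_j}\le1+\exp(-\ell/2+4K^2\lambda^2\varepsilon^2)\le2.$$
Average over $n$ independent copies. The expected maximum of the averaged $\eta_j$ is at most $(\log J+n)/(n\lambda)$. With Proposition 1 and Lemma B.1(ii), this yields
$$c_*\varepsilon\sqrt{\frac{\log J}n}\le\mathbb E\max_j\frac1n\sum_{i=1}^n(\theta_j-\theta_0)'Z_i\le2+\frac{\log J+n}{n\lambda}.$$
In terms of $x=\varepsilon^2(\log J)/n$, we obtain
$$c_*\sqrt x\le2+\frac{3K(x+1)}{\varepsilon\sqrt\ell}.\tag{4}$$
Let $x_0=\max\{1,16/c_*^2\}$ and assume $\varepsilon\sqrt\ell\ge9Kx_0$. If $x\ge x_0$, discard points until $x\in[x_0,2x_0]$. Then (4) gives $4\le3$, a contradiction.

Thus the part of $S_\delta$ in any such ball of radius $2\varepsilon$ is covered by $\exp(x_0n/\varepsilon^2)$ balls of radius $\varepsilon$ centered in $S_\delta$. Applying this at every scale $2^j\varepsilon\le1$ gives
$$H(S_\delta,\varepsilon)\le\sum_{j\ge0}\frac{x_0n}{4^j\varepsilon^2}\le\frac{2x_0n}{\varepsilon^2}.\qquad\square$$

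### 3.2 Estimating the Conditional Quantiles

**A.2 (Smoothness).** *The conditional density of $Y$ given $(X,f)$ is bounded by $\overline f$, is Lipschitz with constant $\overline{f'}$, and is at least $\underline f>0$ at $q_\tau$ for every $\tau\in\mathcal T$.*

This is the usual density condition. It requires no moments of $Y$.

**A.3 (Scale).** *Relation (2) holds with $\|g_\tau^\pm\|\le1$ for every $\tau\in\mathcal T$.*

A.3 fixes the units of $Y$. Under A.1, a nonnegative $g\in\mathcal L$ satisfies $\|g\|\le C\,\mathbb Eg$. For $m=q_{\tau_0}$, the condition therefore amounts to a known bound on the average distance between quantiles.

**A.4 (Sampling).** *Both samples are i.i.d. with the same law of $X$. The sample $(X_t,Y_t)_{t\le T}$ is independent of the pair formed by $\widehat m$ and the auxiliary sample.*

Stationary $\beta$-mixing data can be handled by thinning. Retain observations $\ell$ periods apart, with the same gap after the block used for $\widehat m$. The joint law is then within total variation $(T+N)\beta(\ell)$ of the law in A.4, where $T$ and $N$ count retained observations (Yu, 1994). Under geometric mixing this costs a logarithmic factor in the sample sizes. Note that $\beta$-mixing is stronger than the $\alpha$-mixing in Wang (2025).

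#### 3.2.1 Main Results

**Theorem 2.** *Suppose A.1–A.4 hold and $N\ge Cp$. With probability at least $1-e^{-\sqrt T}-3e^{-\sqrt{Np}}$, the estimator (3) satisfies*
$$\sup_{\tau\in\mathcal T}\|\widehat q_\tau-q_\tau\|^2\le C\left(\|\widehat m-m\|^2+a^2+\sqrt{\frac{\log(ep)}T}+\frac1{\log(N/p)}\right).$$

The first term is the error at the center. It vanishes for a nonnegative outcome with $m=\widehat m=0$. The second comes from not observing the factors. The third is the minimax rate over an $\ell_1$ ball, obtained here without any $\ell_1$ assumption. The fourth is the cost of learning the design.

The bound also controls coefficients. If $f$ and $u$ are uncorrelated, the slope $\widehat\theta(\tau)$ of $\widehat q_\tau$ satisfies $\lambda_{\min}(\Sigma_u)|\widehat\theta(\tau)-\theta(\tau)|^2\le\|\widehat q_\tau-q_\tau\|^2$.

None of the last three terms can be improved, even when the center is known. Let $\mathcal P(\bar a)$ be the class of models satisfying A.1–A.3 with
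$$\mathcal T=[1/4,3/4],\quad K=2,\quad \overline f=\overline{f'}=1,\quad \underline f=1/5,\quad m=q_{1/2}=0,\quad a\le\bar a.$$

**Theorem 3.** *There are absolute constants $c,p_0>0$ with the following property. Let $p\ge\max\{T,p_0\}$, $N\ge0$ and $\bar a\in[0,1]$. For any function $\widehat q$ of $X$ constructed from the two samples,*
$$\sup_{\mathcal P(\bar a)}\mathbb P\left(\|\widehat q-q_{3/4}\|^2\ge c\min\Big\{1,\ \bar a^2+\sqrt{\frac{\log(ep)}T}+\frac1{\log(2+N/p)}\Big\}\right)\ge\frac12.$$

For $N<Cp$ this rate is constant and the zero estimator attains it. Theorems 2 and 3 therefore determine the minimax rate for every $N$. When $p\ge T$, uniform consistency is possible exactly when
$$\bar a\to0,\qquad \log p=o(T),\qquad p=o(N).$$

If the design is known, the last condition disappears and a convex program suffices.

**Corollary 1.** *Suppose A.1–A.4 hold and the law of $(X,f)$ is known. Let $\mathcal C=\{g\in\mathcal L:g\ge0,\ \|g\|\le1\}$, and use the convex set $\mathcal D=\Pi(\mathcal C-\mathcal C)$ in (3). Then*
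$$\mathbb E\Big[\sup_{\tau\in\mathcal T}\|\widehat q_\tau-q_\tau\|^2\,\Big|\,\widehat m\Big]\le C\left(\|\widehat m-m\|^2+a^2+\sqrt{\frac{\log(e(p+r))}T}\right).$$

The proof of Theorem 2 combines three lemmas from Appendix A.2. Projecting a nonnegative function on the observed predictors and adding one gives a function that is rarely negative, so Theorem 1 shows that $\mathcal D$ approximates every $q_\tau-m$ (Lemma 2). The population loss is locally quadratic (Lemma 3). The empirical loss is uniformly close to it on $\mathcal D$ (Lemma 4).

*Proof of Theorem 2.* Write
$$\varepsilon_0^2=a^2+\sqrt{\log(ep)/T}+1/\log(N/p),$$
and work on the intersection of the events in Lemmas 4 and B.3. Every $g\in\mathcal D$ has $\|g\|\le16$, so
$$\|\widehat q_\tau-q_\tau\|\le\|\widehat m-m\|+18.$$
This proves the claim if $\|\widehat m-m\|\ge1$ or if $\varepsilon_0$ exceeds a small constant. Assume that neither holds.

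Fix $\tau$ and take $g^*_\tau$ from Lemma 2. Put $\widehat h=\widehat q_\tau-q_\tau$ and $h^*=\widehat m+g_\tau^*-q_\tau$. Then $\|\widehat h\|\le19$ and $\|h^*\|\le\|\widehat m-m\|+C\varepsilon_0$. Let $\mathcal E_\tau$ be the excess loss of Lemma 3. Since $\widehat g_\tau$ minimizes the empirical loss, Lemmas 3 and 4 give
$$c\|\widehat h\|^2\le\mathcal E_\tau(\widehat h)\le\mathcal E_\tau(h^*)+C\varepsilon_0\|\widehat h-h^*\|\le C\|h^*\|^2+C\varepsilon_0\big(\|\widehat h\|+\|h^*\|\big).$$
Hence $\|\widehat h\|\le C(\|h^*\|+\varepsilon_0)$. Neither the events nor the constants depend on $\tau$. $\square$

## 4 Conclusion

In a correctly specified linear quantile model with sub-Gaussian regressors, the choice between dense and sparse modeling concerns the center of the distribution. Relative to the center, the other quantiles always have at most the complexity of an $\ell_1$ ball. Exploiting this requires information about the law of the predictors, and we have determined how much. Whether the rate for an unknown design can be attained in polynomial time remains open.

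## A Proofs

A variable $g$ whose multiples all satisfy the inequality in A.1 has $\|g\|_{\psi_2}\le C\|g\|$. The resulting moment bounds and Hölder's inequality give
$$\mathbb E|g|^3\le C\|g\|^3,\qquad \mathbb E|g|\ge\|g\|^3/(\mathbb Eg^4)^{1/2}\ge c_0\|g\|,\tag{5}$$
where $c_0>0$ depends only on $K$.

### A.1 Proof of Proposition 1

**Lemma 1 (Orthogonal Increments).** *Let $Z$ be as in Proposition 1. There are an integer $L\ge2$ and a constant $c_1>0$, depending only on $K$, with the following property. For $k_*=\lfloor d/L\rfloor$, independent uniform signs $s=(s_1,\dots,s_{k_*})$ can be defined jointly with $Z$ so that $\mathbb E[Z\mid s]=\sum_ks_kv_k$, where*

*(i) $v_k\in\mathbb R^d$ is a function of $s_1,\dots,s_{k-1}$;*

*(ii) the $v_k$ are mutually orthogonal and $|v_k|\le1$;*

*(iii) one of the first $Lk$ coordinates of $\mathbb Ev_k$ is at least $c_1$.*

*Proof.* Suppose $s_1,\dots,s_{k-1}$ have been constructed, and let $\pi$ be the conditional law of $Z$ given their values. Each sequence of values has probability $2^{1-k}$. Hence $\pi$ has density at most $2^{k-1}$ with respect to the law of $Z$. By Jensen's inequality,
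$$\int F\,d\pi\le k+\log\mathbb Ee^{F(Z)}.\tag{6}$$

*Step 1: Few directions have a large second moment.* For an orthogonal projection $P$ of rank $k$ and an independent standard normal $G$,
$$\mathbb Ee^{|PZ|^2/(4K^2)}=\mathbb Ee^{G'PZ/(\sqrt2K)}\le\mathbb Ee^{|PG|^2/4}=2^{k/2}.$$
By (6), $\int|Pz|^2d\pi\le6K^2k$. So fewer than $k$ eigenvalues of $\int zz'd\pi$ exceed $R^2$, where $R=3K$.

Let $U$ be spanned by the corresponding eigenvectors and by $v_1,\dots,v_{k-1}$. The space $\mathcal H=\{z\mapsto b+y'z:b\in\mathbb R,\ y\in U\}$ has dimension less than $2k$.

*Step 2: Some early coordinate is far from $\mathcal H$.* Put $J=Lk$. For $j\le J$, let $\psi_j\in\mathcal H$ attain
$$\beta_j=\min_{\psi\in\mathcal H}\int|z_j-\psi(z)|\,d\pi.$$
As $z$ varies, $(\psi_j(z))_{j\le J}$ stays in a subspace of dimension at most $2k$. By Lemma B.2(ii), its sign vector $\sigma(z)$ takes values in a set $\Sigma$ with at most $(eL/2)^{2k}$ elements.

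Apply (6) to $F(z)=\lambda\max_{\sigma\in\Sigma}\sum_{j\le J}\sigma_jz_j$, for which $\mathbb Ee^{F(Z)}\le(eL/2)^{2k}e^{\lambda^2K^2J/2}$. Optimizing over $\lambda>0$ gives
$$\int\max_{\sigma\in\Sigma}\sum_{j\le J}\sigma_jz_j\,d\pi\le KJ\sqrt{6\log(eL)/L}\le c_0J/2,$$
where the last inequality fixes our choice of $L$.

We also have $2|z_j-\psi_j(z)|\ge|z_j|-\sigma_j(z)z_j$. Indeed, the right side is zero when the signs agree, and otherwise $|z_j-\psi_j(z)|\ge|z_j|$. Therefore
$$2\sum_{j\le J}\beta_j\ge\sum_{j\le J}\int|z_j|\,d\pi-c_0J/2.$$
Average over $s_1,\dots,s_{k-1}$ and use $\mathbb E|Z_j|\ge c_0$. There is a nonrandom index $j\le Lk$ with $\mathbb E\beta_j\ge c_0/4$.

*Step 3: The next sign.* For this $j$ and each value of the past, the Hahn–Banach theorem in $L_1(\pi)$ gives a function $\phi$ with
$$|\phi|\le1,\qquad\int\phi\psi\,d\pi=0\ \ (\psi\in\mathcal H),\qquad\int\phi(z)z_j\,d\pi=\beta_j.$$
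Given $Z$ and the past, let $s_k=\pm1$ with probabilities $(1\pm\phi(Z)/R)/2$. Since $\int\phi\,d\pi=0$, this sign is uniform and independent of the past. Bayes' rule gives
$$\mathbb E[Z\mid s_1,\dots,s_k]=\int z\,d\pi+s_kv_k,\qquad v_k=R^{-1}\int\phi(z)z\,d\pi.$$
The vector $v_k$ is orthogonal to $U$. In particular it is orthogonal to the earlier $v_i$, and
$$|v_k|^2=R^{-1}\int\phi(z)\,v_k'z\,d\pi\le R^{-1}\Big(\int(v_k'z)^2d\pi\Big)^{1/2}\le|v_k|.$$
Finally, the $j$th coordinate of $\mathbb Ev_k$ is at least $c_1=c_0/(4R)$. $\square$

*Proof of Proposition 1.* The vector $\xi_n$ is isotropic and satisfies the same exponential bound as $Z$. The upper bound follows from Lemma B.1(i).

For the lower bound, we may assume by approximation and translation that $S$ is finite and contains $0$. Put
$$h(x)=\max_{\theta\in S}\theta'x,\qquad D=\max_{\theta\in S}|\theta|,\qquad w=w(S).$$
The function $h$ is convex, positively homogeneous and $D$-Lipschitz. Subadditivity gives $\mathbb Eh(\xi_{jn})\le\sqrt j\,\mathbb Eh(\xi_n)$. It therefore suffices to prove $\mathbb Eh(\xi_n)\ge cw$ for $n\ge C_0\log(ed)$, with $C_0\ge3$ large.

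Since $h(x)\ge(\theta'x)_+$ for every $\theta\in S$, (5) yields
$$\mathbb Eh(\xi_n)\ge c_0D/2.\tag{7}$$
We may thus assume $w\ge2LD>0$. As $w\le\sqrt d\,D$, this implies $d\ge L$.

*Step 1: Choice of coordinates.* Let $W=\mathbb E[\nabla h(G)G']$. This is the Hessian at zero of the convex function $y\mapsto\mathbb Eh(G+y)$, so it is symmetric and positive semidefinite. Moreover, $\operatorname{tr}W=w$ and $\|W\|_{op}\le D$. Rotate coordinates so that $W$ is diagonal with entries $\omega_1\ge\dots\ge\omega_d$.

Apply Lemma 1 in these coordinates. Let $V(s)$ be the matrix with columns $v_k$, and let $A=\mathbb EV(s)$. Both have operator norm at most one. With $c_2=c_1^2/(2L)$, part (iii) of the lemma gives
$$\operatorname{tr}(A'WA)\ge c_1^2\sum_{k\le k_*}\omega_{Lk}\ge c_1^2\,\frac{w-LD}L\ge c_2w.$$
Let $\Gamma$ be standard normal in $\mathbb R^{k_*}$. Since $AA'\succeq(AA')^2$, the vector $A\Gamma$ is distributed as $AA'G$ plus an independent centered vector. Hence
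$$\mathbb Eh(A\Gamma)\ge\mathbb Eh(AA'G)\ge\mathbb E[\nabla h(G)'AA'G]=\operatorname{tr}(A'WA)\ge c_2w.\tag{8}$$

*Step 2: Coupling with a Gaussian vector.* Take independent copies $(Z_i,s^i)$ of $(Z,s)$, and standard normals $\gamma_{ik}$ independent of each other and of these copies. Set
$$\Gamma_k=n^{-1/2}\sum_{i\le n}s^i_k|\gamma_{ik}|.$$
Then $\Gamma$ is standard normal. For fixed $i$, conditionally on $\Gamma$, the variables $s_k^i|\gamma_{ik}|$ are independent across $k$ with laws $N(\Gamma_k/\sqrt n,\,1-1/n)$. Writing $\Phi$ for the standard normal distribution function, define
$$\zeta_k=\sqrt n\,\mathbb E[s_k^i\mid\Gamma]=\sqrt n\,\big\{2\Phi(\Gamma_k/\sqrt{n-1})-1\big\}.$$
The $\zeta_k$ are independent and symmetric. By concavity of $\Phi$ on $[0,\infty)$, for $n\ge3$,
$$\tfrac12\min\{|\Gamma_k|,\sqrt n\}\le|\zeta_k|\le|\Gamma_k|.\tag{9}$$

Let $\widetilde V=\mathbb E[V(s^1)\mid\Gamma]$ and $\Delta=A-\widetilde V$. By Lemma 1(i) and conditional independence, column $k$ of $\widetilde V$ depends only on $\Gamma_1,\dots,\Gamma_{k-1}$, and $\mathbb E[\xi_n\mid\Gamma]=\widetilde V\zeta$. Jensen's inequality and subadditivity give
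$$\mathbb Eh(\xi_n)\ge\mathbb Eh(A\zeta)-\mathbb Eh(\Delta\zeta).\tag{10}$$

*Step 3: The first term.* Let $\overline\Gamma$ be $\Gamma$ with each coordinate clipped to $[-\sqrt n,\sqrt n]$. Then $\mathbb E|\Gamma-\overline\Gamma|^2\le de^{-n/2}\le1$.

After averaging over independent signs of the coordinates, $h(Ax)$ becomes convex and even in each $x_k$. It is then nondecreasing in each $|x_k|$. Conditioning on $(|\Gamma_k|)_k$ and using (8) and (9), we obtain
$$\mathbb Eh(A\zeta)\ge\tfrac12\mathbb Eh(A\overline\Gamma)\ge\tfrac12(c_2w-D).\tag{11}$$

*Step 4: The second term.* Fix $t\in(0,1]$, to be chosen depending only on $K$. Let $\overline V=n^{-1}\sum_iV(s^i)$. By exchangeability, $\Delta=\mathbb E[A-\overline V\mid\Gamma]$. The inequalities of Markov and Jensen and Lemma B.2(i) give
$$\mathbb P(\|\Delta\|_{op}>2t)\le t^{-1}\mathbb E\big(\|A-\overline V\|_{op}-t\big)_+\le\frac{4d}te^{-nt^2/4}\le\frac1{4d},\tag{12}$$
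provided $C_0$ is large enough in terms of $t$.

Define $\Delta^\circ$ by keeping column $k$ of $\Delta$ if its first $k$ columns have operator norm at most $2t$, and replacing that column by zero otherwise. Then $\|\Delta^\circ\|_{op}\le2t$, and the column $\Delta_k^\circ$ depends only on $\Gamma_1,\dots,\Gamma_{k-1}$.

By (9) and symmetry, $\mathbb Ee^{\lambda\zeta_k}\le e^{\lambda^2/2}$ for all $\lambda$. Successive conditioning yields, for every $\theta$,
$$\mathbb E\exp\Big(\theta'\Delta^\circ\zeta-\tfrac12\sum_k(\theta'\Delta_k^\circ)^2\Big)\le1,\qquad\text{so}\qquad\mathbb Ee^{\theta'\Delta^\circ\zeta}\le e^{2t^2|\theta|^2}.$$
Lemma B.1(i) gives $\mathbb Eh(\Delta^\circ\zeta)\le Ctw$ with $C$ absolute. Choose $t$ so that this is at most $c_2w/4$.

The matrix $\Delta-\Delta^\circ$ has norm at most $2$ and vanishes outside the event in (12). Since $\mathbb E|\zeta|^2\le d$, the Cauchy–Schwarz inequality gives $\mathbb Eh((\Delta-\Delta^\circ)\zeta)\le D$.

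Combining these bounds with (10) and (11), we get $\mathbb Eh(\xi_n)\ge c_2w/4-2D$. Together with (7), this proves $\mathbb Eh(\xi_n)\ge cw$. $\square$

### A.2 Auxiliary Lemmas for Proof of Theorem 2

**Lemma 2 (Approximation).** *If $\varepsilon_0$ is below a small constant, then on the event of Lemma B.3, for every $\tau\in\mathcal T$ there is $g_\tau^*\in\mathcal D$ with $\|g_\tau^*-(q_\tau-m)\|\le C\varepsilon_0$.*

*Proof.* Let $g$ be either of $g_\tau^\pm$, and put $\bar g=\Pi g+1$. Then $\|\bar g\|\le2$, so $\|\bar g\|_N\le4$. The residual $g-\Pi g$ is centered and has norm at most $a$. Since $g\ge0$, A.1 gives
$$\mathbb P(\bar g<0)\le\mathbb P(g-\Pi g>1)\le e^{-1/(2K^2a^2)},$$
where the bound is read as zero if $a=0$.

Let $\eta=C(p/N)^{1/4}$ be the deviation bound in Lemma B.3, and define
$$\delta_0=e^{-1/(2K^2a^2)}+\eta,\qquad k=\min\{T,\lfloor\log(1/\delta_0)\rfloor\},\qquad\delta=e^{-k}+\eta.$$
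Each of $a^{-2}$, $\log(N/p)$ and $T$ is at least $\varepsilon_0^{-2}$. For small $\varepsilon_0$, it follows that $k\ge1$ and $\log(1/\delta)\ge c\varepsilon_0^{-2}$. By Lemma B.3,
$$\bar g\in\widehat{\mathcal G}_k\subset8\,\mathcal G_\delta.$$

Theorem 1(ii), at a sufficiently large multiple of $\varepsilon_0$, covers $8\mathcal G_\delta$ with $M$ balls of radius $C\varepsilon_0$. Moving their centers into $\widehat{\mathcal G}_k$ at most doubles the radius. The norms $\|\cdot\|$ and $\|\cdot\|_N$ are equivalent, so $\mathcal N_k$ contains a point within $C\varepsilon_0$ of $\bar g$.

Let $g_\tau^*$ be the difference of the points obtained for $g_\tau^+$ and $g_\tau^-$. The added constants cancel, and the error is at most $C\varepsilon_0+2a$. $\square$

**Lemma 3 (Curvature).** *For $h\in\mathcal L$, let $\mathcal E_\tau(h)=\mathbb E[\rho_\tau(Y-q_\tau-h)-\rho_\tau(Y-q_\tau)]$. Then*
$$c\min\{\|h\|^2,\|h\|\}\le\mathcal E_\tau(h)\le\overline f\,\|h\|^2/2.$$

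*Proof.* We follow Belloni and Chernozhukov (2011). If $F$ is the conditional distribution function of $Y$, then $\mathcal E_\tau(h)=\mathbb E\int_0^h\{F(q_\tau+s)-\tau\}\,ds$. This gives the upper bound. By A.2 and (5),
$$\mathcal E_\tau(h)\ge\underline f\,\|h\|^2/2-\overline{f'}\,\mathbb E|h|^3/6\ge\underline f\,\|h\|^2/4$$
whenever $\|h\|$ is below a small constant. Convexity and $\mathcal E_\tau(0)=0$ give the lower bound for larger $h$. $\square$

**Lemma 4 (Empirical Process Error).** *Let $\mathbb P_T$ be the empirical measure of $(X_t,Y_t)_{t\le T}$, and put*
$$U_\tau(g)=(\mathbb P_T-\mathbb P)\{\rho_\tau(Y-\widehat m-g)-\rho_\tau(Y-\widehat m)\}.$$
*With probability at least $1-e^{-\sqrt T}$, we have $|U_\tau(g)-U_\tau(\tilde g)|\le C\varepsilon_0\|g-\tilde g\|$ for all $g,\tilde g\in\mathcal D$ and $\tau\in[0,1]$.*

*Proof.* Condition on $\widehat m$ and the auxiliary sample. Since $\rho_\tau=\tau\rho_1+(1-\tau)\rho_0$, it suffices to treat $\tau\in\{0,1\}$. The loss is 1-Lipschitz, so each loss difference has sub-Gaussian norm at most $C\|g-\tilde g\|$. By independence,
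$$\|U_\tau(g)-U_\tau(\tilde g)\|_{\psi_2}\le C\|g-\tilde g\|/\sqrt T.\tag{13}$$
There are at most $(TM)^4\le\exp(C\sqrt{T\log(ep)})$ pairs. A union bound gives the deviation $C(\log(ep)/T)^{1/4}\|g-\tilde g\|$ with the stated probability. $\square$

### A.3 Proof of Corollary 1

Apply Theorem 1(i) with an orthonormal basis of the centered elements of $\mathcal L$ in place of $X$. Projections do not increase Gaussian width, so $w(\mathcal D)\le2w(\mathcal C)\le C\sqrt{\log(e(p+r))}$.

Let $\Xi$ be the supremum of $|U_\tau(g)-U_\tau(\tilde g)|$ over $\tau\in[0,1]$ and $g,\tilde g\in\mathcal D$. By (13) and Lemma B.1(i), $\mathbb E[\Xi\mid\widehat m]\le Cw(\mathcal D)/\sqrt T$.

We always have $\|\widehat q_\tau-q_\tau\|\le\|\widehat m-m\|+4$, so we may assume $\|\widehat m-m\|\le1$. Compare $\widehat g_\tau$ with $\Pi(q_\tau-m)\in\mathcal D$. Lemma 3 gives
$$c\|\widehat q_\tau-q_\tau\|^2\le C(\|\widehat m-m\|+2a)^2+\Xi$$
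for all $\tau$. Take the supremum and the conditional expectation. $\square$

### A.4 Proof of Theorem 3

It suffices to obtain each term separately, truncated at one. In all three constructions, $Y=\sigma\epsilon$, where $\epsilon$ is an independent standard normal and $\sigma\in\mathcal L$ has mean one and values in $[1/2,3/2]$. Then $q_\tau=\Phi^{-1}(\tau)\sigma$, and A.2 and A.3 hold with the stated constants. We use the Kullback–Leibler bound
$$\mathrm{KL}\big(N(0,\sigma^2),N(0,1)\big)=(\sigma^2-1)/2-\log\sigma\le2(\sigma-1)^2.\tag{14}$$

*Step 1: Latent factors.* Suppose $\bar a>0$. Take $f$ uniform on $[-\sqrt3,\sqrt3]$, an independent $u\sim N(0,I_p)$, loadings with $1+|B|^2=\bar a^{-2}$, and $\sigma=1+f/4$. Then A.1 holds with $K=1$. Also $\|f-\Pi f\|=\bar a$, so $a\le\bar a$.

The mutual information between $f$ and $X$ is at most $\frac12\log(1+|B|^2)$, and $f$ has differential entropy $\frac12\log12$. Since the normal law maximizes entropy for a given variance,
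$$\mathbb E\operatorname{Var}(f\mid X)\ge12\,\bar a^2/(2\pi e).$$
Every function of $X$ therefore has squared error at least $c\bar a^2$.

*Step 2: The number of outcomes.* Let $r=0$ and let $X$ consist of independent uniform signs. Put $k=\lceil C_1\sqrt{T/\log p}\rceil$, with $C_1$ large. For large $p_0$ we have $k\le\sqrt p$.

By Lemma B.4(ii), there are $\exp(ck\log p)$ sets $I\subset\{1,\dots,p\}$ of size $k$ whose symmetric differences have size at least $k/2$. Set
$$\sigma_I=1+\frac1{2k}\sum_{j\in I}X_j.$$
The corresponding upper quartiles have squared distances at least $c/k$. By (14), the divergence of the data from the model with $\sigma=1$ is at most $T/(2k)\le k\log p/(2C_1^2)$. Lemma B.4(i) gives the lower bound $c/k\ge c\min\{1,\sqrt{\log p/T}\}$.

*Step 3: The unknown design.* Let $r=0$ and $\Lambda^2=C_2\log(2+N/p)$, with $C_2$ large. For a unit vector $v$, let $P_v$ be the model in which $X$ is standard normal conditioned on $E_v=\{|v'X|\le\Lambda\}$, and
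$$\sigma_v=1+v'X/(2\Lambda).$$
The truncated coordinate is symmetric, and its absolute value is stochastically smaller than that of a standard normal. Its variance is at least $1/4$. Hence A.1 holds with $K=2$.

Let $Q$ be the model with $X\sim N(0,I_p)$ and $\sigma=1$. Then $Q(E_v^c)\le2e^{-\Lambda^2/2}$. By (14), the divergence of the data under $P_v$ from the data under $Q$ is at most
$$4(N+T)e^{-\Lambda^2/2}+T/(2\Lambda^2).$$
Since $T\le p$, this is an arbitrarily small multiple of $p$ when $C_2$ is large.

Choose $e^{cp}$ unit vectors at mutual distance at least $1/2$. On $E_v$, the predictor density under $P_v$ is at least that under $Q$. Let $q^v$ be the upper quartile under $P_v$. For any function $\widehat q$ and distinct $v,\tilde v$ in this family,
$$\|\widehat q-q^v\|_{L_2(P_v)}+\|\widehat q-q^{\tilde v}\|_{L_2(P_{\tilde v})}\ge\|(q^v-q^{\tilde v})\mathbb 1_{E_v\cap E_{\tilde v}}\|_{L_2(Q)}\ge c/\Lambda.$$
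For the last inequality, the Cauchy–Schwarz inequality shows that the complement of $E_v\cap E_{\tilde v}$ carries at most a fraction $\sqrt{12}\,e^{-\Lambda^2/4}\le1/2$ of the second moment of $(v-\tilde v)'X$.

An estimate with error below $c/(2\Lambda)$ therefore identifies $v$. Lemma B.4(i) gives the lower bound $c/\Lambda^2$. $\square$

## B Useful Results

**Lemma B.1 (Gaussian Comparison).** *The following hold with absolute constants.*

*(i) If a centered separable process on $S\subset\mathbb R^d$ satisfies $\|U_\theta-U_{\tilde\theta}\|_{\psi_2}\le\kappa|\theta-\tilde\theta|$, then $\mathbb E\sup_{\theta,\tilde\theta}|U_\theta-U_{\tilde\theta}|\le C\kappa\,w(S)$.*

*(ii) If $S$ contains $J$ points at mutual distance at least $\varepsilon$, then $w(S)\ge c\varepsilon\sqrt{\log J}$.*

These are the inequalities of Talagrand and Sudakov (Vershynin, 2018, Sections 8.6 and 7.4).

**Lemma B.2 (Matrices and Sign Patterns).**

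*(i) The average $\overline V$ of $n$ i.i.d. $d\times k$ matrices of operator norm at most one, with $k\le d$, satisfies $\mathbb P(\|\overline V-\mathbb E\overline V\|_{op}>t)\le2de^{-nt^2/4}$ for $0<t\le1$.*

*(ii) With $\operatorname{sign}(0)=1$, the vectors in a subspace of $\mathbb R^J$ of dimension at most $k\le J$ have at most $(eJ/k)^k$ sign patterns.*

Part (i) is a case of Tropp (2012, Theorem 1.6). Part (ii) is the Sauer–Shelah lemma (Vershynin, 2018, Section 8.3), since these patterns have VC dimension at most $k$.

**Lemma B.3 (The Auxiliary Sample).** *Suppose A.1 holds and $N\ge Cp$. With probability at least $1-3e^{-\sqrt{Np}}$, every $g\in\mathcal L_X$ satisfies*
$$\|g\|/2\le\|g\|_N\le2\|g\|,\qquad|\mathbb P_N(g<0)-\mathbb P(g<0)|\le C(p/N)^{1/4}.$$

The first statement is Vershynin (2018, Theorem 4.6.1), applied to the standardized rows $(1,Z_i')$ multiplied by independent signs. The second follows from Theorem 8.3.23 of the same book and the bounded differences inequality, since halfspaces have VC dimension $p+1$.

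**Lemma B.4 (Testing and Packing).**

*(i) If $J\ge8$ probability measures each have Kullback–Leibler divergence at most $(\log J)/8$ from a common measure, then every test among them errs with probability at least $1/2$ under one of them.*

*(ii) For $1\le k\le p/4$, there are at least $\exp(ck\log(p/k))$ subsets of $\{1,\dots,p\}$ of size $k$ whose symmetric differences have size at least $k/2$.*

Part (i) is Fano's inequality. Part (ii) is Massart (2007, Lemma 4.10).
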